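# THE MEAN SQUARE STEP SIZE OF A SELF-ADAPTIVE INERTIAL EXTRAGRADIENT ALGORITHM IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Armijo-like rule in Tseng's extragradient method guarantees steps of size $\min\{\gamma,\mu l/L\}$, so the usual complexity bounds contain the factor $\mu^{-2}$. We ask whether this factor is really paid. Let the operator be monotone and $L$-Lipschitz, let the inertia $\alpha\in[0,1/3)$ be constant, and let $\mu<\sigma:=\sqrt{(1-3\alpha)/(1-\alpha+2\alpha^2)}$. If the problem is unconstrained or the operator is cocoercive, we prove that $\mu$ can be replaced by $\sigma$ in the step size bound. This holds in residual-weighted mean square, up to an arbitrarily small relative error and an initial term, and it removes $\mu^{-2}$ from the leading term of the complexity. For monotone equations without inertia and with $\gamma L\ge1$, the remaining cost is of order $\mu^{-2}\log(1/\varepsilon)$. Examples show that $\mu^{-2}$ cannot be removed for general constrained monotone problems or for pseudomonotone equations.

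*2020 Mathematics Subject Classification.* 47H05, 65K15, 90C33.

*Key words and phrases.* Variational inequality, Tseng's method, Armijo-like rule, inertial algorithm, iteration complexity.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$ be $L$-Lipschitz. We study the problem of finding $x^*\in C$ with

$$\langle Ax^*,x-x^*\rangle\ge0,\qquad\forall x\in C.\tag{1.1}$$

Its solution set $\Omega$ is assumed nonempty. When $C=H$, we call (1.1) an *equation*.

The methods of Korpelevich [1] and Tseng [2] solve monotone problems with a fixed step below $1/L$. Backtracking avoids the need to know $L$ [2, 3, 4]. Luo and Tan [5] added inertia and considered pseudomonotone operators. With constant inertia and no stopping test, their method is as follows.

> **Algorithm 1**
>
> **Initialization:** Choose $\gamma>0$, $l,\mu\in(0,1)$, $\alpha\ge0$ and $x_0,x_1\in H$.
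>
> **Step 1.** Put $w_n=x_n+\alpha(x_n-x_{n-1})$.
>
> **Step 2.** Let $\lambda_n$ be the largest $\lambda$ in the grid $\{\gamma,\gamma l,\gamma l^2,\dots\}$ for which $y=P_C(w_n-\lambda Aw_n)$ satisfies $\lambda\|Aw_n-Ay\|\le\mu\|w_n-y\|$. Call this point $y_n$.
>
> **Step 3.** Put $x_{n+1}=y_n-\lambda_n(Ay_n-Aw_n)$, increase $n$ and go to Step 1.

Every $\lambda\le\mu/L$ passes the test. Hence [5, Lemma 3.1]

$$\underline\lambda:=\min\{\gamma,\mu l/L\}\le\lambda_n\le\gamma.\tag{1.2}$$

Define the residual, the iteration count and the initial distance by

$$r_n=\frac{\|w_n-y_n\|}{\lambda_n},\qquad N(\varepsilon)=\min\{n:r_n\le\varepsilon\}-1,\qquad D=\operatorname{dist}(x_1,\Omega)+\|x_1-x_0\|.$$

For monotone $A$, the analyses of Monteiro and Svaiter [6] and, with inertia, of Alves and Marcavillaca [7, Theorem 2.7] give bounds of order $D^2/(\underline\lambda^2\varepsilon^2)$. These grow like $\mu^{-2}$.

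Thong and Hieu [4] allow any $\mu<1$, whereas Luo and Tan require $\mu\le1/3$ in order to admit $\alpha\le\sqrt5-2$. Inertia thus appears to be bought with much shorter steps. *Is this price really paid?*

We show that for monotone equations, and for cocoercive operators on any $C$, it is not paid in the leading term. Assume $0\le\alpha<1/3$ and $\mu<\sigma$, where

$$\sigma=\sqrt{\frac{1-3\alpha}{1-\alpha+2\alpha^2}},\qquad\text{and put}\qquad\lambda_*=\min\{\gamma,\sigma l/L\}.$$

The parameters of [5] are covered, since $\sigma\ge1/\sqrt3$ for $\alpha\le\sqrt5-2$. Our results are the following.

- For these two classes, $\lambda_*$ replaces $\underline\lambda$ in residual-weighted mean square, up to a factor $1+\eta$ and an initial term (Theorem 3.3). It therefore replaces $\underline\lambda$ in the leading term of $N(\varepsilon)$ (Corollary 3.4).
- For monotone equations with $\alpha=0$ and $\gamma L\ge1$, the rest of the cost is at most a multiple of $\mu^{-2}\log(r_1/\varepsilon)$, with constants depending only on $l$ (Theorem 3.5).
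- The factor $\mu^{-2}$ is really paid on some linear monotone problems over a subspace (Example 4.3). For $l=1/2$, $\alpha=1/10$ and small $\mu$, it is also paid on some pseudomonotone equations (Example 4.4).

The mechanism has precedents. Hall [8] showed for linear test problems that error-controlled Runge–Kutta steps can settle on the stability boundary. Higham, Humphries and Wain [9] studied a relative error test similar to Step 2. Dai and Yang [10] found a gradient step size that tends to the optimal constant step on quadratics. These step size results concern linear models or neighbourhoods of equilibria, while ours are global and nonlinear.

For variational inequalities, Shen and Kılınç-Karzan [11] recently obtained last-iterate rates with different adaptive rules. Ou, Themelis and Latafat [12, Remark 2.5] improved a pointwise step bound on average, but their bound is still proportional to the safety constant. We know of no earlier result that removes this constant for nonlinear monotone operators.

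Section 2 contains three elementary lemmas, Section 3 the upper bounds, and Section 4 the examples.

## 2. Preliminaries

The operator $A$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in H$. It is *$\chi$-cocoercive*, with $\chi>0$, if this product is at least $\chi\|Ax-Ay\|^2$. Lipschitz gradients of convex functions are cocoercive. The operator is *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$.

Let $N_C$ be the normal cone of $C$, and put $G_\lambda w=(w-P_C(w-\lambda Aw))/\lambda$. Then $G_\lambda w-Aw\in N_C(w-\lambda G_\lambda w)$.

**Lemma 2.1** ([13]). *If $0<\lambda\le\tilde\lambda$, then $\|G_{\tilde\lambda}w\|\le\|G_\lambda w\|\le(\tilde\lambda/\lambda)\|G_{\tilde\lambda}w\|$.*

*Proof.* Put $g=G_\lambda w$ and $\tilde g=G_{\tilde\lambda}w$. Monotonicity of $N_C$ gives $\langle\tilde g-g,\tilde\lambda\tilde g-\lambda g\rangle\le0$. Hence $(\|\tilde g\|-\|g\|)(\tilde\lambda\|\tilde g\|-\lambda\|g\|)\le0$, which implies both inequalities. □

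The next lemma is a case of the transportation formula for enlargements; see [6] and [7, Theorem 1.2].

**Lemma 2.2.** *Let $A$ be monotone, $T>0$, $0\le s\le T$ and $y=x-Tv$. Then*

$$\Big\|A(x-sv)-Ax-\frac sT(Ay-Ax)\Big\|^2\le4Ls\langle Ax-Ay,v\rangle.$$

*Proof.* Put $\theta=s/T$, $\bar x=x-sv$, $\bar a=(1-\theta)Ax+\theta Ay$ and $\xi=A\bar x-\bar a$. For every $z$,

$$0\le(1-\theta)\langle Az-Ax,z-x\rangle+\theta\langle Az-Ay,z-y\rangle=\langle Az-\bar a,z-\bar x\rangle+(1-\theta)s\langle Ax-Ay,v\rangle.$$

For $z=\bar x-\xi/(2L)$, the first term on the right is at most $-\|\xi\|^2/(4L)$. □

We use the constants

$$\beta=\frac{\alpha^2}{1-\alpha},\qquad b=\frac{1-\alpha+2\alpha^2}{(1-\alpha)^2},\qquad c_\alpha=\frac{(1-\alpha)^3}{1-3\alpha},\qquad\Gamma=\frac{c_\alpha}{1-\mu^2/\sigma^2}.$$

They satisfy $b\ge1$ and $b\sigma^2=2-b=(1-\alpha)/c_\alpha$.

**Lemma 2.3.** *For $P,Q,d\in H$, put $R=P-Q$, $d^+=\alpha d-Q$ and*

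$$\mathcal E(P,Q,d)=P-\frac{Q}{2(1-\alpha)}+\beta d.$$

*Then*

$$2\langle Q,\mathcal E(P,Q,d)\rangle\ge\beta(\|d^+\|^2-\|d\|^2)+b(\sigma^2\|P\|^2-\|R\|^2)+2(b-1)\langle P,R\rangle.$$

*Proof.* Completing the square gives

$$\|d^+\|^2-\|d\|^2-2\langle Q,d\rangle=-(1-\alpha^2)\|d\|^2-2(1+\alpha)\langle Q,d\rangle+\|Q\|^2\le\frac{2\|Q\|^2}{1-\alpha}.$$

Since $(1+2\beta)/(1-\alpha)=b$, we obtain $2\langle Q,\mathcal E\rangle\ge\beta(\|d^+\|^2-\|d\|^2)+2\langle P,Q\rangle-b\|Q\|^2$. Now substitute $Q=P-R$. □

## 3. Main results

Throughout this section, $A$ is monotone and $L$-Lipschitz on $H$, $0\le\alpha<1/3$ and $0<\mu<\sigma$. Put

$$g_n=G_{\lambda_n}w_n,\qquad h_n=g_n-Aw_n+Ay_n\in(A+N_C)y_n,\qquad e_n=\|g_n-h_n\|\le\mu r_n,$$

$$P_n=\lambda_ng_n,\quad Q_n=\lambda_nh_n,\quad R_n=P_n-Q_n,\quad d_n=x_n-x_{n-1},\quad X_n=x_n+\frac{\alpha}{1-\alpha}d_n.$$

With $\mathcal E_n=\mathcal E(P_n,Q_n,d_n)$, direct substitution gives

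$$d_{n+1}=\alpha d_n-Q_n,\qquad X_{n+1}=X_n-\frac{Q_n}{1-\alpha},\qquad\frac{X_n+X_{n+1}}2-y_n=\mathcal E_n.\tag{3.1}$$

Monotonicity of $A$ gives $\langle P_n,R_n\rangle\ge0$.

We begin with a form of the standard energy estimate, which goes back to Alvarez and Attouch [14]; compare [7, 15].

**Lemma 3.1.** *Let $p\in\Omega$. Even for arbitrary positive step sizes, all partial sums satisfy*

$$b\sum_{n=1}^k(\sigma^2\|P_n\|^2-\|R_n\|^2)\le(1-\alpha)(\|x_1-p\|+\|d_1\|)^2.\tag{3.2}$$

*In particular, Algorithm 1 satisfies $\sum_n\lambda_n^2r_n^2\le\Gamma D^2$.*

*Proof.* Let $V_n=(1-\alpha)\|X_n-p\|^2+\beta\|d_n\|^2$. By (3.1),

$$V_{n+1}-V_n=-2\langle Q_n,y_n-p\rangle-2\langle Q_n,\mathcal E_n\rangle+\beta(\|d_{n+1}\|^2-\|d_n\|^2).$$

Since $\langle h_n,y_n-p\rangle\ge0$, Lemma 2.3 bounds this by $-b(\sigma^2\|P_n\|^2-\|R_n\|^2)$. As $\alpha/(1-\alpha)\le1/2$, the right side of (3.2) is at least $V_1$. The last claim follows from $\|R_n\|\le\mu\|P_n\|$. □

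Together with (1.2), this gives the classical bound

$$N(\varepsilon)\le\frac{\Gamma D^2}{\underline\lambda^2\varepsilon^2}.\tag{3.3}$$

To improve it, put $f_n=l\mu r_n$ if $\lambda_n<\gamma$, and $f_n=e_n$ if $\lambda_n=\gamma$. In both cases

$$\mu^2L^2(\lambda_*^2-\lambda_n^2)r_n^2\le\sigma^2f_n^2-L^2\lambda_n^2e_n^2.\tag{3.4}$$

In the first case, use $L\lambda_*\le\sigma l$ and $e_n\le\mu r_n$. In the second, use $L\lambda_*\le\sigma$, $\lambda_*\le\gamma$ and $e_n\le\mu r_n$.

The affine case shows the idea.

**Proposition 3.2.** *If $C=H$ and $A$ is affine, then*

$$\lambda_*^2\sum_{n\ge1}r_n^2\le\sum_{n\ge1}\lambda_n^2r_n^2+\frac{(\|Ax_1\|+\|Ax_1-Ax_0\|)^2}{\mu^2L^2}.$$

*Proof.* Let $M$ be the linear part of $A$. The sequence $Ax_n$ follows the same recursion, with operator $M$ and the same steps. Its vectors $P_n$ and $R_n$ are $g_n-h_n$ and $\lambda_nM(g_n-h_n)$. So (3.2) with $p=0$ gives

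$$\sum_n(\sigma^2-L^2\lambda_n^2)e_n^2\le(\|Ax_1\|+\|Ax_1-Ax_0\|)^2.$$

If $\lambda_n<\gamma$, rejection of $\lambda_n/l$ means that $e_n>l\mu r_n$. Thus $e_n\ge f_n$ for all $n$, and (3.4) applies. □

For nonlinear $A$, the residuals follow no such recursion, and a rejected trial point need not say anything about the accepted one. We will instead split the motion into a slow drift and a fast oscillation. The operator turns out to be almost constant along the drift, so every rejection is caused by the oscillation. An energy estimate in the moving frame then shows that only long steps can sustain the oscillation.

**Theorem 3.3.** *Assume that*

*(a) $C=H$, or (b) $A$ is $\chi$-cocoercive.*

*For every $\eta>0$ there is a constant $K$ such that, for every run of Algorithm 1 and every $m\ge1$,*

$$\lambda_*^2\sum_{n\ge m}r_n^2\le(1+\eta)\sum_{n\ge m}\lambda_n^2r_n^2+K\big(\lambda_m^2r_m^2+\|d_m\|^2\big).\tag{3.5}$$

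*The constant depends only on $\eta,\alpha,\mu,l,\gamma L$ and, in case (b), on $\chi L$.*

*Proof.* A tail of a run is a run, so let $m=1$. We may assume that the sums are nonzero. By Lemma 3.1, rescaling the operator and the space allows us to assume $L=1$ and $\sum\lambda_n^2r_n^2=1$. All constants in $O(\cdot)$ depend only on $\alpha,\mu,l,\gamma,\chi$.

Introduce the trial point

$$\tilde\lambda_n=\min\{\lambda_n/l,\gamma\},\qquad\tilde g_n=G_{\tilde\lambda_n}w_n,\qquad z_n=w_n-\tilde\lambda_n\tilde g_n,$$

and put $\tilde h_n=\tilde g_n-Aw_n+Az_n\in(A+N_C)z_n$. By Lemma 2.1, $\|\tilde g_n\|\le r_n$.

Let $t_1=0$, $t_{n+1}=t_n+\lambda_n/(1-\alpha)$ and $I_n=[t_n,t_{n+1})$. We identify each of our sequences with the step function equal to its $n$th term on $I_n$. The exception is $X$, which is interpolated linearly, so that $\dot X=-h$. Put $E=X-y$. By (3.1), the mean of $E$ on $I_n$ is $\mathcal E_n$.

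Write $O_p(\delta)$ for a function whose $L^p$ norm on the relevant part of $[0,\infty)$ is $O(\delta)$. By (1.2), the $L^p$ norms of step functions are equivalent to the corresponding $\ell^p$ norms.

**Step 0: a small initial segment.** Fix $\delta\in(0,1)$ with $\delta^{-2}\ge\gamma$, and put $J=\lceil\delta^{-2}\rceil$ and $W_*=\delta^{-2J}$. Lemma 2.1, the Lipschitz continuity of $G_\lambda$ and (3.1) give $r_{n+1}+\|d_{n+1}\|=O(r_n+\|d_n\|)$. The interval $[0,2W_*]$ meets $O(W_*)$ of the intervals $I_n$. Hence there is $\rho>0$, depending only on $\delta$ and the parameters, such that $\lambda_1^2r_1^2+\|d_1\|^2\le\rho$ implies

$$\|d_1\|\le\delta,\qquad W_*\int_0^{2W_*}(r^2+\|d\|^2)\,dt\le\delta^2.\tag{3.6}$$

If $\lambda_1^2r_1^2+\|d_1\|^2>\rho$, then (3.5) holds with $K=\gamma^2/(\underline\lambda^2\rho)$. So assume (3.6). It suffices to prove

$$\sum_n(\lambda_*^2-\lambda_n^2)r_n^2\le O(\sqrt\delta),\tag{3.7}$$

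because $\delta$ can then be chosen in terms of $\eta$.

Both $r$ and $d$ are $O_2(1)$. The functions $g,h,\tilde g,\tilde h,w-y,z-y$ are pointwise $O(r)$, and $E$ is pointwise $O(r+\|d\|)$.

**Step 1: the drift.** Extend $h$ by zero to $t<0$, and apply Plancherel's theorem in the complexification of $H$. The frequency bands $\delta/W<|\xi|<1/(\delta W)$, for $W=\delta^{-2j}$ and $1\le j\le J$, are disjoint. Fix such a $W$ for which the part of $h$ in the band has norm $O(\delta)$. Then $\delta^{-2}\le W\le W_*$.

Let $a$ be the part of $h$ with frequencies $|\xi|\le\delta/W$. It is smooth and $H$-valued, with $a=O_2(1)$ and $\dot a=O_2(\delta)$.

The moving average $M_uh(t)=u^{-1}\int_t^{t+u}h$ has Fourier multiplier $(\mathrm e^{iu\xi}-1)/(iu\xi)$. This lies within $|u\xi|/2$ of $1$ and has modulus at most $\min\{1,2/|u\xi|\}$. Therefore

$$M_uh=a+O_2(\delta)\qquad(W\le|u|\le2W).\tag{3.8}$$

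We have $X(t)-X(t+u)=uM_uh(t)$ whenever $t,t+u\ge0$. So for $U\in\{w,y,z\}$ and $W\le|u|\le2W$, on this set of times,

$$v^U_u(t):=\frac{U(t)-y(t+u)}u=a(t)+O_2(\delta).\tag{3.9}$$

**Step 2: comparison with time shifts.** This device is the one behind the multipliers of Zames and Falb [16]. For $0<u\le W$, monotonicity of $A+N_C$ gives

$$S(u):=\int_0^\infty\langle h(t)-h(t+u),\,y(t)-y(t+u)\rangle\,dt\ge0.$$

Substitute $y=X-E$. The function $Z(t)=X(t)-X(t+u)$ tends to zero and satisfies $\dot Z=h(t+u)-h(t)$. The $X$-part of the integral is therefore $\frac12\|Z(0)\|^2$, which is $O(\delta)$ by (3.6). A change of variable in the $E$-part produces the boundary term $\int_0^u\langle h,E\rangle\,dt=O(\delta)$. Thus

$$S(u)=-\int_0^\infty\langle2h(t)-h(t+u)-h(t-u),\,E(t)\rangle\,dt+O(\delta).\tag{3.10}$$

Averaging over $0<u\le W$ and using (3.8), we get

$$\int_0^\infty\langle h-a,E\rangle\,dt\le O(\delta).\tag{3.11}$$

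Formula (3.10) also gives $S(W)=O(1)$. Since $A$ and $N_C$ are each monotone, the function $Y(t)=Ay(t)-Ay(t+W)$ satisfies

$$\langle Y(t),y(t)-y(t+W)\rangle=O_1(1),\qquad Y=O_2(1).\tag{3.12}$$

The second estimate holds in case (a) because $Ay=h$. In case (b) it follows from the first. This is the only use of (a) or (b).

**Step 3: the oscillation is almost orthogonal to the drift.** Let $(U,F)$ be $(y,h)$ or $(z,\tilde h)$. Monotonicity of $A+N_C$ says that

$$u\,\langle F(t)-h(t+u),v_u^U(t)\rangle\ge0.$$

Replace $v_u^U$ by $a$ using (3.9), and average over $u\in[W,2W]$. The average of $h(t+u)$ is $2M_{2W}h-M_Wh=a+O_2(\delta)$. Hence $\langle F-a,a\rangle$ is bounded below by an $O_1(\delta)$ function.

Averaging over $u\in[-2W,-W]$ gives the corresponding upper bound on $[2W,\infty)$. On $[0,2W]$, use $\langle F-a,a\rangle\le\|F\|^2/4$ and (3.6). Thus $\langle F-a,a\rangle=O_1(\delta)$.

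Next let $U\in\{w,z\}$ and $u=\pm W$. Writing $uv_u^U(t)=(y(t)-y(t+u))+(U-y)(t)$, we see from (3.12) that $\langle Ay(t)-Ay(t+u),v_u^U(t)\rangle=O_1(1/W)$. By (3.9),

$$\langle AU(t)-Ay(t+u),v_u^U(t)\rangle=\langle AU-Ay,a\rangle(t)+O_1(\delta).\tag{3.13}$$

The left side is nonnegative for $u=W$. It is nonpositive for $u=-W$ and $t\ge W$. Using (3.6) on $[0,W]$, we conclude that $\langle AU-Ay,a\rangle=O_1(\delta)$. Consequently the left side of (3.13) is itself $O_1(\delta)$.

Put $a_n=a(t_n)$. The associated step function differs from $a$ by $O_2(\delta)$, and the sequence $(a_{n+1}-a_n)$ has $\ell^2$ norm $O(\delta)$. Since $g=h+Aw-Ay$ and $\tilde g=\tilde h+Aw-Az$, we have proved

$$\sum_n|\langle F_n-a_n,a_n\rangle|=O(\delta)\qquad\text{for }F\in\{g,h,\tilde g\}.\tag{3.14}$$

**Step 4: rejections force oscillation.** Apply Lemma 2.2 with $x=w(t)$, $v=v_W^w(t)$, $T=W$ and $s=\tilde\lambda(t)\le\gamma$. By (3.12) and Step 3,

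$$\|A(w-\tilde\lambda v)-Aw\|\le\frac\gamma W\|Aw-Ay+Y\|+2\sqrt{\gamma\langle Aw-Ay+Y,v\rangle}=O_2(\sqrt\delta).$$

Since $z=w-\tilde\lambda\tilde g$, the Lipschitz property and (3.9) give

$$\|Az_n-Aw_n\|\le\tilde\lambda_n\|\tilde g_n-a_n\|+O_2(\sqrt\delta).$$

By (3.14), $\|g_n-a_n\|^2-\|\tilde g_n-a_n\|^2=r_n^2-\|\tilde g_n\|^2+O_1(\delta)$. Hence there are numbers $\rho_n\ge0$ with $\sum\rho_n=O(\sqrt\delta)$ such that

$$\tilde\lambda_n^2\|g_n-a_n\|^2\ge\|Az_n-Aw_n\|^2+\tilde\lambda_n^2(r_n^2-\|\tilde g_n\|^2)-\rho_n.$$

If $\lambda_n=\gamma$, the right side equals $e_n^2-\rho_n$. Otherwise $\tilde\lambda_n=\lambda_n/l$ was rejected, so $\|Az_n-Aw_n\|>\mu\|\tilde g_n\|$ and $\tilde\lambda_n>\mu$. As $\|\tilde g_n\|\le r_n$, the right side is then at least $\mu^2r_n^2-\rho_n$. In both cases, $P_n^\circ:=\lambda_n(g_n-a_n)$ satisfies

$$\|P_n^\circ\|^2\ge f_n^2-\rho_n.\tag{3.15}$$

**Step 5: energy in the moving frame.** Put

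$$Q_n^\circ=\lambda_n(h_n-a_n),\qquad d_1^\circ=0,\qquad d_{n+1}^\circ=\alpha d_n^\circ-Q_n^\circ,\qquad\mathcal E_n^\circ=\mathcal E(P_n^\circ,Q_n^\circ,d_n^\circ).$$

Then

$$d_n-d_n^\circ=\alpha^{n-1}d_1-\sum_{j=1}^{n-1}\alpha^{j-1}\lambda_{n-j}a_{n-j}.$$

The sequence $(a_n-a_{n-j})_{n>j}$ has $\ell^2$ norm $O(j\delta)$, and $\|d_1\|\le\delta$. It follows that $\mathcal E_n-\mathcal E_n^\circ=\kappa_na_n+O_2(\delta)$ with scalars $\kappa_n=O(1)$.

Inequality (3.11) gives $\sum\langle Q_n^\circ,\mathcal E_n\rangle\le O(\delta)$. By (3.14), therefore, $\sum\langle Q_n^\circ,\mathcal E_n^\circ\rangle\le O(\delta)$. Moreover $P_n^\circ-Q_n^\circ=R_n$, and (3.14) yields

$$\sum_n\langle P_n^\circ,R_n\rangle=\sum_n\langle P_n,R_n\rangle-\sum_n\lambda_n^2\langle a_n,g_n-h_n\rangle\ge-O(\delta).$$

Summing Lemma 2.3 for $(P_n^\circ,Q_n^\circ,d_n^\circ)$, we obtain

$$\sigma^2\sum_n\|P_n^\circ\|^2\le\sum_n\lambda_n^2e_n^2+O(\delta).$$

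With (3.15) and (3.4), this proves (3.7). □

**Corollary 3.4.** *Under the assumptions of Theorem 3.3, for every $\eta>0$ there is an integer $n_0$, depending on the same quantities as $K$, such that*

$$N(\varepsilon)\le n_0+(1+\eta)\frac{\Gamma D^2}{\lambda_*^2\varepsilon^2}\qquad\text{for all }\varepsilon>0.$$

*Proof.* By Lemma 3.1 and (3.1), $\sum_m(\lambda_m^2r_m^2+\|d_m\|^2)\le K'D^2$, where $K'$ depends only on $\alpha$ and $\mu$. Take $K$ from Theorem 3.3 with $\eta/2$ in place of $\eta$, and let $n_0\ge2KK'/(\eta\Gamma)$. For some $m\le n_0$, the last term of (3.5) is at most $\eta\Gamma D^2/2$. Then $\lambda_*^2\sum_{n\ge m}r_n^2\le(1+\eta)\Gamma D^2$. □

The number $n_0$ depends on $\mu$, and the value supplied by this proof is very large. For equations without inertia, a different argument gives the right order for the additional cost, at the expense of the leading constant.

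**Theorem 3.5.** *Let $C=H$, $\alpha=0$, $\gamma L\ge1$ and $0<\varepsilon<r_1$. There is a constant $K_l$, depending only on $l$, such that*

$$N(\varepsilon)\le K_l\frac{L^2D^2}{(1-\mu^2)\varepsilon^2}+\frac{36}{l^2\mu^2}\Big\lceil\log_2\frac{r_1}\varepsilon\Big\rceil.$$

*Proof.* Let $L=1$. Here $g_n=Ax_n$, $h_n=Ay_n$ and $x_{n+1}=x_n-\lambda_nh_n$. Thus $\langle g_{n+1}-g_n,h_n\rangle\le0$ and $\|g_{n+1}-h_n\|\le\lambda_ne_n$. As in [17],

$$r_{n+1}^2-r_n^2=2\langle g_{n+1}-g_n,h_n\rangle+\|g_{n+1}-h_n\|^2-e_n^2\le(\lambda_n^2-1)e_n^2.$$

So $\Delta_n:=r_n^2-r_{n+1}^2+2\lambda_n^2e_n^2$ satisfies

$$\Delta_n\ge(1+\lambda_n^2)e_n^2,\qquad\sum_{n\ge m}\Delta_n\le r_m^2+2\mu^2\sum_{n\ge m}\lambda_n^2r_n^2.\tag{3.16}$$

Call $n$ *short* if $\lambda_n\le s_0:=l^3/52^2$. Fix a short $n$. The step $\tau=\lambda_n/l$ was rejected. With $t_k=\sum_{i<k}\lambda_i$, let $k>n$ be the first index for which

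$$t_k-t_n\ge\tau\qquad\text{or}\qquad\|g_k-g_n\|\ge\mu r_n.$$

Put $T=t_k-t_n$, $v=(x_n-x_k)/T$ and $\Sigma_n=\sum_{i=n}^{k-1}\Delta_i$.

For $n\le i<k$ we have $r_i\le2r_n$ and $\|h_i-g_n\|\le3\mu r_n$. Since $v$ is a convex combination of these $h_i$, also $\|v-g_n\|\le3\mu r_n$. Moreover, $\|g_k-g_n\|\le3\mu r_n+\lambda_{k-1}e_{k-1}$. Hence

$$\langle g_n-g_k,v\rangle\le\tfrac12(r_n^2-r_k^2)+\|g_k-g_n\|^2+\tfrac12\|v-g_n\|^2\le3\Sigma_n+23\mu^2r_n^2.$$

By Lemma 2.2 and the Lipschitz property, for $0\le s\le\min\{\tau,T\}$,

$$\Big\|A(x_n-sg_n)-g_n-\frac sT(g_k-g_n)\Big\|\le B:=2\sqrt{3\tau\Sigma_n}+13\sqrt\tau\,\mu r_n.$$

Taking $s=\lambda_n$ gives $(\tau/T)\|g_k-g_n\|\le(e_n+B)/l$. There are now two cases.

- If $T\ge\tau$, take $s=\tau$ and use the rejection. This gives $\mu r_n\le(e_n+B)/l+B$.
- If $T<\tau$, then $\mu r_n\le\|g_k-g_n\|\le(e_n+B)/l$.

In both cases $l\mu r_n\le e_n+2B$. Since $26\sqrt\tau\le l/2$, it follows that

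$$l^2\mu^2r_n^2\le8e_n^2+384\lambda_n\Sigma_n/l.$$

A given $\Delta_i$ occurs in $\Sigma_n$ only if $0\le t_i-t_n<s_0/l$. The steps $\lambda_n$ of these short indices add up to at most $2s_0/l$, and $768s_0/l^2<1$. Thus

$$l^2\mu^2\sum_{n\ge m,\ n\text{ short}}r_n^2\le9\sum_{i\ge m}\Delta_i.$$

For the other indices, $r_n^2\le\lambda_n^2r_n^2/s_0^2$. By (3.16) and Lemma 3.1,

$$\sum_{n\ge m}r_n^2\le\frac{9r_m^2}{l^2\mu^2}+K\frac{D^2}{1-\mu^2},\qquad K=\frac{18}{l^2}+\frac1{s_0^2}.$$

Let $m_j$ be the first index with $r_n\le2^j\varepsilon$. Taking $m=m_{j+1}$ gives

$$m_j-m_{j+1}\le\frac{36}{l^2\mu^2}+\frac{KD^2}{4^j(1-\mu^2)\varepsilon^2}.$$

Summing over $0\le j<\lceil\log_2(r_1/\varepsilon)\rceil$ proves the claim with $K_l=4K/3$. □

## 4. Examples

Fix parameters with $\gamma L\ge1$, $0\le\alpha<1/3$ and $\mu<\sigma$. For a class of problems with $L$-Lipschitz operators, define

$$\mathcal C=\limsup_{\varepsilon\to0}\ \sup\frac{\varepsilon^2N(\varepsilon)}{L^2},$$

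where the supremum is over the class and over initial points with $D\le1$. The classical bound (3.3) gives $\mathcal C\le\Gamma/(\mu l)^2$ for monotone problems. Corollary 3.4 gives $\mathcal C\le\Gamma/(\sigma l)^2$ for monotone equations.

We regard complex spaces as real Hilbert spaces. All the examples are positively homogeneous, so runs with $D\to1$ can be rescaled to have $D\le1$.

**Lemma 4.1.** *Fix $\lambda>0$. Consider a sequence of problems in which $A$ is a skew-Hermitian matrix, $\lambda\|A\|\le\mu$, and $C$ is a complex subspace. Suppose that the linear map $w_n\mapsto x_{n+1}$ with step $\lambda$ has eigenvalues $\tau\to1$, $\tau\ne1$, with unit eigenvectors $v$.*

*Then the inertial recursion with step $\lambda$ has solutions $x_n=\zeta^{n-1}v$, with $|\zeta|<1$ and $\zeta-1\sim(\tau-1)/(1-\alpha)$. For these solutions and $\varepsilon^2=r_1^2/\mathrm e$, we have $\varepsilon\to0$, $D\le1+o(1)$ and*

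$$\varepsilon^2N(\varepsilon)\ge(1-o(1))\frac{c_\alpha}{\mathrm e\lambda^2}.$$

*Proof.* Let $y,P,Q,R$ be the quantities of Section 3 at $w=v$. Skewness and $N_C(y)=C^\perp$ give $\langle P,R\rangle=\langle Q,y\rangle=0$. Since $Q=(1-\tau)v$,

$$|1-\tau|^2=\|P\|^2+\|R\|^2,\qquad1-|\tau|^2=\|P\|^2-\|R\|^2.$$

Let $\zeta\to1$ solve $\zeta^2=\tau\nu$, where $\nu=(1+\alpha)\zeta-\alpha$. Then $x_n=\zeta^{n-1}v$ solves the recursion, and

$$(\zeta-1)(\zeta-\alpha)=(\tau-1)\nu,$$

$$(1-|\zeta|^2)(|\zeta|^2-\alpha)=(1-|\tau|^2)|\nu|^2-\alpha(1+\alpha)|\zeta-1|^2.$$

As $\alpha(1+\alpha)/(1-\alpha)^2=b-1$ and $\|R\|\le\mu\|P\|$, we get

$$(1-\alpha)(1-|\zeta|^2)\sim b(\sigma^2\|P\|^2-\|R\|^2)>0.$$

Also $r_n=r_1|\zeta|^{n-1}$ and $\lambda r_1\sim\|P\|\to0$. Hence $1-|\zeta|^2\le(1+o(1))\lambda^2r_1^2/c_\alpha$. Finally, $N(\varepsilon)\ge1/\log|\zeta|^{-2}$. □

**Example 4.2** (monotone equations). Let $\lambda$ be the smallest grid point with $\lambda L\ge1$, so that $\lambda L<1/l$. On $\mathbb C\times\mathbb R$, take $A(\xi,u)=(i\omega\xi,u/\lambda)$ with $\omega\to0$. We claim that

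$$\mathcal C\ge\frac{c_\alpha}{\mathrm e\lambda^2L^2}\ge\frac{c_\alpha l^2}{\mathrm e}\qquad\text{if }l^2\le1/\mathrm e\text{ or }\alpha=0.$$

Write $w_n=(\xi_n,u_n)$ and $k_n=u_n^2/(\lambda\omega|\xi_n|)^2$. A trial step $s\lambda$ is accepted exactly when $s\theta_n\le\mu$, where

$$\theta_n^2=\frac{k_n+\lambda^2\omega^2}{k_n+1}.$$

Suppose that $l^2\le1/\mathrm e$. There is $k>0$ with $l^2\mu^2<k/(k+1)$ and $k/(k+1/\mathrm e)<\mu^2$. Start the first component as in Lemma 4.1. Give $x_0$ and $x_1$ the same second component, chosen so that $k_1=k$; it is $O(\omega)$. Steps of size $\lambda$ leave this component unchanged. For small $\omega$, we have $l\mu<\theta_n\le\mu$, and hence $\lambda_n=\lambda$, as long as $|\xi_n|^2\ge|\xi_1|^2/\mathrm e$. Since $r_n\ge\omega|\xi_n|$, Lemma 4.1 proves the claim.

Now let $\alpha=0$, with $l$ arbitrary. Take $\xi_1=1$ and a fixed $k_1$ large enough that $\theta_1>l\mu$. If $\theta_n>l\mu$, then $\lambda_n=s\lambda$ with $s\le1$ and $s\theta_n>l\mu$. The update multiplies $u_n$ by $1-s+s^2\ge s$ and does not increase $|\xi_n|$. Thus $k_{n+1}\ge s^2k_n$, which gives $\theta_{n+1}\ge s\theta_n>l\mu$. By induction, all steps are at most $\lambda$, and

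$$r_n^2\ge\omega^2(1-\lambda^2\omega^2)^{n-1}.$$

The claim follows with $\varepsilon^2=\omega^2/\mathrm e$. Here $r_1\to0$ while $\sum r_n^2\ge\lambda^{-2}$, so for $\alpha=0$ Theorem 3.3 fails if $\lambda_*$ is replaced by any number larger than $\lambda$.

**Example 4.3** (a linear constraint). Let $H=\mathbb C^2$, $C=\mathbb C\times\{0\}$ and

$$A(\xi,u)=(i\omega\xi-ku,\ k\xi-i\omega u),\qquad k=\sqrt{L^2-\omega^2}.$$

The matrix $A$ is skew-Hermitian, $\|Ax\|=L\|x\|$ for all $x$, and $\Omega=\{0\}$ for $\omega>0$. Whenever $w_n\ne0$, the rule therefore selects the largest grid point $\lambda\le\mu/L$.

At $\omega=0$, the map $w_n\mapsto x_{n+1}$ is $\operatorname{diag}(1,-\lambda^2L^2)$. So it has an eigenvalue $\tau\to1$ as $\omega\to0$. We have $\tau\ne1$, since its fixed points belong to $\Omega$. Lemma 4.1 gives

$$\mathcal C\ge\frac{c_\alpha}{\mathrm e\mu^2}$$

for constrained monotone problems. Thus the alternative "(a) or (b)" cannot be dropped from Theorem 3.3.

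**Example 4.4** (a pseudomonotone equation). Take $l=1/2$ and $\alpha=1/10$, as in some of the experiments in [5], and let $\mu\le1/23$. Let $\lambda$ be the smallest grid point with $\lambda L\ge23\mu$, so that $\lambda L<46\mu$.

Apply Lemma 4.1 to $\xi\mapsto i\omega\xi$ on $H=C=\mathbb C$. Then $\zeta=|\zeta|\mathrm e^{-i\Theta}$ with $\Theta\sim\lambda\omega/0.9$. By continuity, we can let $\omega\to0$ through values for which $2\pi/\Theta$ is an integer. Rotate the run so that $w_1>0$.

Let $\psi$ be the $1$-periodic function that equals $0$ on $[-0.11,0.01]$, equals $1$ on $[0.19,0.81]$, and is affine in between. Define $A0=0$ and

$$A\xi=i\omega\,(1+2\mu\psi(s))\,\xi\qquad\text{for }\xi=|\xi|\mathrm e^{-i\Theta s}.$$

As a positive multiple of a monotone operator, $A$ is pseudomonotone. Its Lipschitz constant is at most $\omega(1+2\mu)+25\mu\omega/\Theta$. This tends to $22.5\mu/\lambda<L$.

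The point $w_n$ has integer phase $s$. The trial point for the step $2^j\lambda$ has phase $0.9\cdot2^j+o(1)$ modulo $1$. For $j=0$ the limit is $0.9$, where $\psi=0$. For the finitely many admissible $j\ge1$, the limit lies in $\{0.2,0.4,0.6,0.8\}$, where $\psi=1$.

The relative change of $A$ between $w_n$ and the trial point thus tends to $0$ for $j=0$ and to $2\mu$ for $j\ge1$, uniformly in $n$. For small $\omega$, the rule always selects $\lambda$, and the run is that of Lemma 4.1. Hence

$$\mathcal C\ge\frac{c_\alpha}{\mathrm e(46\mu)^2}$$

for pseudomonotone equations.

**Remark 4.5.** Corollary 3.4 improves the leading constant of (3.3) by the factor $\sigma^2/\mu^2$. For the value $\mu=0.3$ used in [5], this factor is about $5$ when $\alpha=0.2$ and about $11$ when $\alpha=0$.

If $\alpha=0$ and $1/L$ is a grid point, monotone equations satisfy

$$\frac1{\mathrm e}\le\mathcal C\le\frac1{l^2(1-\mu^2)}.$$

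So the leading constant is determined to within a factor close to $\mathrm e$ when $l$ is near $1$ and $\mu$ is small.

The logarithmic term in Theorem 3.5 is also needed: for $A\xi=iL\xi$, all steps are at most $\mu/L$, and $r_{n+1}^2\ge(1-\mu^2)r_n^2$. We do not claim that $\sigma$ is optimal for $\alpha>0$, or that the order $\varepsilon^{-2}$ is optimal for gradient operators.
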